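# Doubly Exponential Escalation in Some Discrete-Time Mean-Field-Type Games with Unequal Moment Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scalar, time-invariant mean-field-type games in which each agent measures risk by an absolute central moment of its own order $m_i\ge2$. The noise is multiplicative and i.i.d., and the agents share one input channel. The feedback equilibrium is unique and linear, and it behaves in one of two ways as the horizon grows. Either every agent's risk cost has the same order as if that agent controlled the system alone, or some agents apply opposing gains that grow doubly exponentially. In the second case we identify the limit of the total gain and the exact growth exponent. We classify the noise laws for which escalation occurs for no weights, for some weights, and for all weights. When each agent can stabilize its own moment and the terminal weights do not exceed the running weights, we bound the transition from both sides. For one variance-minimizing and one fourth-moment-minimizing agent, with centered noise on the state coefficient only, escalation is possible exactly when the noise has a nonzero third moment. The gains then grow like $\exp(\Lambda(4/3)^n)$, where $n$ is the remaining horizon.

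## I. Introduction

Higher-order moment costs let an agent specify how much large deviations matter to it. Barreiro-Gomez, Duncan, Pasik-Duncan and Tembine [1] solved a family of scalar discrete-time mean-field-type games (MFTGs) with such costs. Their agents may have different weights and input coefficients, but they all use the same moment. We ask what happens when they do not, for instance when one agent penalizes the variance and another the fourth central moment.

Every agent still wants the state close to its mean, so one might expect little to change. In fact, any nonzero third moment of the noise can make the equilibrium costs grow doubly exponentially with the horizon, provided control is cheap enough. This can happen even when the uncontrolled system is stable in every moment.

### A. Previous Works

The closest work is [1]. It derives linear equilibria for a common order under matrix invertibility conditions, and does not study their growth with the horizon. Agent-dependent exponents appear in continuous time in [2, Prop. 10 of the arXiv version], where the controls enter the drift. The use of homogeneous candidate costs comes from these two papers.

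For one controller, the uncertainty threshold principle [3] decides whether a quadratic cost stays bounded under random coefficients. Ranade and Sahai [4] extended it to all moments for a noisy actuator. The quantities $\phi_i$, $c_i$ and $\rho_i$ below come from that single-controller problem.

Work on long horizons in games has concentrated on quadratic costs. Scalar stationary equilibria are characterized in [5], [6]. The simulations of the coupled feedback Riccati recursion in [7] show convergent, periodic and bounded nonconvergent orbits, with convergence in every scalar instance. Failures of convergence for the open-loop recursion are studied in [8].

Two ideas from other fields are relevant. The dependence of the $L^m$-center of a distribution on $m$ is a known measure of skewness [9]. Policy makers with different targets are known to push against each other in static games [10]. In our games the target is common, and the disagreement is produced by the noise. To our knowledge, the resulting growth and its thresholds have not been studied.

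### B. Contributions

All results concern the scalar game of Section II, with i.i.d. noise and a shared input channel.

*Selfish Agents with Unequal Moment Orders*

- We prove that the feedback equilibrium is unique among nonlinear, law-dependent strategies, with no invertibility condition.
- We prove that the gains are either bounded or doubly exponential. In the second case we find the limiting total gain and the exact exponent.

*Noise Laws That Cause Escalation*

- We determine exactly when escalation is impossible and when it is unavoidable.
- We show that two disagreeing agents with cheap control rule out linear infinite-horizon equilibria with finite costs.

*Escalation Thresholds*

- For two agents that can each stabilize their own moment, and moderate terminal weights, we give explicit upper and lower thresholds. For orders two and four and noise on the state coefficient, they coincide asymptotically as the skewness vanishes.
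- For any number of such agents, we locate the threshold up to constant factors, under uniform bounds on the moment functions.

### C. How Does Escalation Work?

Under linear feedback with total gain $g$, the deviation of the state from its mean is multiplied at each step by a random factor $A+Bg$. Its absolute moment of order $m_i$ is therefore multiplied by
$$\phi_i(g)=\mathbb E|A+Bg|^{m_i}.$$
The minimizer of $\phi_i$ generally depends on $m_i$. If $g$ lies between the minimizers of two agents, they apply gains of opposite signs. Each then pays for a large effort, which makes a deviation one step earlier more expensive. At that earlier step both agents therefore push harder. A gain of size $K$ produces a cost coefficient of size $K^m$, which in turn supports a gain of size $K^{m/(m-1)}$.

### D. Convexity of the Moment Functions

Throughout, $2\le m_1\le\dots\le m_I=M$ are real numbers, $\mathbb E(|A|^M+|B|^M)<\infty$, and $\mathbb P(B\ne0)>0$.

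**Lemma 1.** Each $\phi_i$ is strictly convex, twice continuously differentiable, and has a unique minimizer $c_i$. If the $c_i$ are not all equal, then $\phi_i>0$ and $\phi_i''>0$ everywhere, for every $i$. □

We call $c_i$ the *preferred gain* of agent $i$ and put $\rho_i=\phi_i(c_i)$. Agents of the same order have the same preferred gain.

### E. Structure of the Paper

Section II solves the game and describes its growth with the horizon. Section III classifies the noise laws, and Section IV gives the thresholds. The proofs are in Section V, examples in Section VI, and concluding remarks in Section VII.

## II. Selfish Agents with Unequal Moment Orders

### A. The Equilibrium

Let $\mathcal I=\{1,\dots,I\}$ with $I\ge2$, and write $\bar x_k=\mathbb E x_k$ and $\bar u_{ik}=\mathbb E u_{ik}$. The state satisfies
$$x_{k+1}=\bar a\bar x_k+\sum_i\bar b_i\bar u_{ik}+A_{k+1}(x_k-\bar x_k)+B_{k+1}\sum_i b_i(u_{ik}-\bar u_{ik}).\tag{1}$$
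Here $b_i\ne0$ and $\mathbb E|x_0|^M<\infty$. The pairs $(A_k,B_k)$ are i.i.d. copies of $(A,B)$, independent of $x_0$. Agent $i$ minimizes
$$\begin{aligned}L_i={}&f_i\,\mathbb E|x_N-\bar x_N|^{m_i}+\sum_{k=0}^{N-1}\Big(q_i\,\mathbb E|x_k-\bar x_k|^{m_i}+r_i\,\mathbb E|u_{ik}-\bar u_{ik}|^{m_i}\Big)\\&+\bar f_i\bar x_N^{2p}+\sum_{k=0}^{N-1}\big(\bar q_i\bar x_k^{2p}+\bar r_i\bar u_{ik}^{2p}\big),\end{aligned}\tag{2}$$
where all weights are positive and $p\ge1$ is an integer. We call the first line the *risk cost*.

A strategy assigns a function $u_{ik}(\cdot,\mu)\in L^M(\mu)$ to each time $k$ and each law $\mu$ with finite $M$-th moment. It is evaluated at $x_k$ and the law of $x_k$. A *feedback equilibrium* is a profile that is a Nash equilibrium from every initial pair $(k,\mu)$.

Define
$$Q_i=\frac{q_i|b_i|^{m_i}}{r_i},\qquad F_i=\frac{f_i|b_i|^{m_i}}{r_i},\qquad\theta_i=\frac{m_i}{m_i-1},$$
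$$h_i(g)=\operatorname{sgn}(c_i-g)\,\big|\phi_i'(g)/m_i\big|^{1/(m_i-1)}.$$
The function $h_i$ is continuous, strictly decreasing, and zero at $c_i$. Starting from $\alpha_i(0)=F_i$, put $s_i(n)=\alpha_i(n)^{1/(m_i-1)}$ and
$$g_n=\sum_i s_i(n)h_i(g_n),\qquad\kappa_i(n)=s_i(n)h_i(g_n),\tag{3}$$
$$\alpha_i(n+1)=Q_i+|\kappa_i(n)|^{m_i}+\phi_i(g_n)\,\alpha_i(n).\tag{4}$$
The equation for $g_n$ has exactly one solution, since its right side is continuous and decreasing.

**Proposition 1.** The game (1)–(2) has a unique feedback equilibrium, up to $\mu$-null sets at each $(k,\mu)$. It is
$$u_{ik}^*=b_i^{-1}\kappa_i(N-1-k)\,(x_k-\bar x_k)-\bar s_{ik}\bar\lambda_k\bar x_k,$$
where $\bar\alpha_{iN}=\bar f_i$ and, with real odd roots,
$$\bar s_{ik}=\Big(\frac{\bar\alpha_{i,k+1}\bar b_i}{\bar r_i}\Big)^{\frac1{2p-1}},\qquad\bar\lambda_k=\frac{\bar a}{1+\sum_j\bar b_j\bar s_{jk}},\qquad\bar\alpha_{ik}=\bar q_i+\big(\bar r_i\bar s_{ik}^{2p}+\bar\alpha_{i,k+1}\big)\bar\lambda_k^{2p}.$$
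The equilibrium cost of agent $i$ is $r_i|b_i|^{-m_i}\alpha_i(N)\,\mathbb E|x_0-\bar x_0|^{m_i}+\bar\alpha_{i0}\bar x_0^{2p}$. □

**Remark 1.** The mean part is that of [1, Prop. 2]. Its denominator is at least one, because $\bar b_j\bar s_{jk}\ge0$. The two multiplicative models of [1], with constant coefficients and i.i.d. noise, are $(A,B)=(\bar a+\epsilon,1)$ with $m_i=2$, and $(A,B)=(a\epsilon,\epsilon)$ with $m_i=2o$. In the second model the last term of (4) contains a factor $\mathbb E\epsilon^{2o}$, which is missing from the recursion printed in [1, Prop. 7]. □

### B. Growth with the Horizon

Let $K_n=\max_i|\kappa_i(n)|$. The game is *calm* if $(K_n)$ is bounded, and it *escalates* otherwise. We write $a_n\asymp b_n$ if $a_n/b_n$ lies between two positive constants for all large $n$.

**Proposition 2.**

(i) If the game is calm, then $\alpha_i(n)\asymp1+\rho_i+\dots+\rho_i^n$ for every $i$.

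(ii) Suppose the game escalates. Let $U$ be the set of agents for which $\alpha_i(n)$ is unbounded, and let $w$ be an agent of lowest order in $U$. Then $U'=\{i\in U:c_i\ne c_w\}$ is nonempty. If $m_*$ is the lowest order in $U'$, there is $\Lambda>0$ such that
$$g_n\to c_w,\qquad K_n\asymp\exp\Big(\Lambda\Big(\frac{m_*}{m_*-1}\Big)^n\Big).$$
Moreover, $\max_{i:\,c_i=c_w}|\kappa_i(n)|\asymp K_n$, and each $i\in U'$ satisfies $|\kappa_i(n)|\asymp s_i(n)\asymp\exp(\Lambda_i\theta_i^n)$ for some $\Lambda_i>0$. □

**Remark 2.** The estimate in (i) also holds for $I=1$, by the same proof. In a calm game, each agent's risk cost therefore has the same order as if it acted alone. In an escalating game, the lowest-order agent in $U$ obtains its preferred gain, and the lowest-order agent in $U$ that disagrees sets the growth rate. □

**Remark 3.** Escalation need not be visible in the state. Suppose $\phi_I(c_w)<1$. Then $\phi_I(g_n)\le\rho<1$ for all but finitely many $n$, so $\mathbb E|x_k-\bar x_k|^M\le C\rho^k$ uniformly in $N$. □

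## III. Noise Laws That Cause Escalation

Fix the noise law and the orders, and let the weights $(Q,F)$ range over $(0,\infty)^{2I}$. Let $\mathcal D=\{j:c_j\ne c_I\}$ be the set of agents that disagree with the agent of highest order.

**Proposition 3.**

(i) If $\mathcal D$ is empty, the game is calm for all weights.

(ii) If $\phi_j(c_I)\ge1$ for some $j\in\mathcal D$, the game escalates for all weights.

(iii) In the remaining case, each behavior occurs on a set of weights with nonempty interior.

Moreover, there is a constant $Q_*$, depending only on the noise law and the list of orders, such that the game escalates whenever two agents have $c_i\ne c_j$ and $Q_i,Q_j\ge Q_*$. □

For the first multiplicative model of [1], this gives a condition on odd moments.

**Corollary 1.** Let $(A,B)=(\bar a+\epsilon,1)$ with $\mathbb E\epsilon=0$. Suppose the orders are even integers and $m_1=2$. The game is calm for all weights if and only if $\mathbb E\epsilon^{m_i-1}=0$ for every $i$. If this condition fails and $\mathbb E\epsilon^2\ge1$, the game escalates for all weights. □

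Escalation also affects the infinite-horizon game, in which the sums in (2) are infinite and the terminal terms are dropped.

**Corollary 2.** Suppose $x_0$ is not almost surely constant, and two agents have $c_i\ne c_j$ and $Q_i,Q_j\ge Q_*$. Then the infinite-horizon game has no Nash equilibrium with finite costs of the form $u_{lk}=\bar\kappa_{lk}\bar x_k+b_l^{-1}\kappa_{lk}(x_k-\bar x_k)$, where the gains are deterministic and may vary in time. □

## IV. Escalation Thresholds

In this section every agent can stabilize its own moment, that is, $\rho_i<1$. By Proposition 2, the game is then calm exactly when all the $\alpha_i(n)$ are bounded. Put $t_i=Q_i^{1/m_i}$.

### A. Two Agents

Let $R$ be the length of the smallest interval $J$ containing $0$ and all the $c_i$. For $I=2$, suppose $\delta=|c_1-c_2|>0$ and put $t=\min(t_1,t_2)$. Let $\underline H_i$ and $\overline H_i$ be the minimum and maximum of $\phi_i''/m_i$ on the segment joining $c_1$ and $c_2$. Both are positive by Lemma 1. Define
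$$\Delta(H)=\max_{z>0}\ \sum_{i=1}^2\frac{1-\rho_i}{H_i}\,\frac{z^{m_i-1}}{Q_i+z^{m_i}}.$$

**Proposition 4.** Let $I=2$, $\delta>0$ and $\rho_1,\rho_2<1$.

(i) If $\delta\le(1+2R/t)^{-M}\Delta(\overline H)$ and $F_i\le Q_i/(1-\rho_i)$ for both agents, the game is calm.

(ii) If $\delta>(1+R/t)^M\Delta(\underline H)$, the game escalates for all terminal weights. □

The two thresholds differ by a factor of at most $(1+2R/t)^{2M}\max_i\overline H_i/\underline H_i$. In the following limit they coincide.

**Corollary 3.** Let $I=2$, $(m_1,m_2)=(2,4)$, $Q_i=F_i=t^{m_i}$, and $(A,B)=(\bar a+\epsilon,1)$ with $\mathbb E\epsilon=0$. Fix $\bar a$, $\sigma^2=\mathbb E\epsilon^2>0$ and $\nu_4=\mathbb E\epsilon^4<1$. Consider a sequence of such games in which $\nu_3=\mathbb E\epsilon^3\to0$ and $t|\nu_3|\to\gamma\in(0,\infty)$. Put
$$\Gamma=\max_{z>0}\Big(\frac{3\sigma^2(1-\sigma^2)z}{1+z^2}+\frac{(1-\nu_4)z^3}{1+z^4}\Big).$$
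The games are eventually calm if $\gamma<\Gamma$, and they eventually escalate if $\gamma>\Gamma$. □

### B. Extension to $I$ Agents

For more agents, one pairwise quantity determines the behavior up to constants:
$$Z=\max_{i,j}\ |c_i-c_j|\,\big(1+\min(t_i,t_j)\big).$$

**Proposition 5.** Suppose that $R\le R_0$ and that, for every $i$, $\rho_i\le\rho<1$ and $1/H\le\phi_i''/m_i\le H$ on $J$. There are constants $0<Z_-<Z_+$, depending only on $I$, the orders, $\rho$, $R_0$ and $H$, with the following properties.

(i) If $Z\le Z_-$ and $F_i\le Q_i$ for all $i$, the game is calm.

(ii) If $Z\ge Z_+$, the game escalates for all terminal weights. □

## V. Proofs

**Proof of Lemma 1.** Dominated convergence shows that $\phi_i$ is $C^2$, with
$$\phi_i''(g)=m_i(m_i-1)\,\mathbb E\big[B^2|A+Bg|^{m_i-2}\big].$$
The function $g\mapsto|A+Bg|^{m_i}$ is convex, and strictly convex on the event $\{B\ne0\}$. Also $\phi_i(g)^{1/m_i}\ge|g|\|B\|_{m_i}-\|A\|_{m_i}$. Hence $\phi_i$ is strictly convex and has a unique minimizer.

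If $\phi_i(g)=0$ or $\phi_i''(g)=0$, then $A+Bg=0$ almost surely on $\{B\ne0\}$. This $g$ minimizes every $\phi_j$, so all preferred gains coincide. ∎

**Proof of Proposition 1.** We use backward induction. Suppose the equilibrium costs from time $k+1$ have the stated form for every law, and let $n=N-1-k$. Fix the law $\mu$ of $x_k$, and write
$$y=x-\bar x_k,\qquad v_i=b_i(u_{ik}-\bar u_{ik}),\qquad\omega=\sum_i v_i.$$
An action consists of a number $\bar u_{ik}$ and a function $v_i\in L^M(\mu)$ of mean zero. These can be chosen independently. Since the noise is independent of $x_k$,
$$\bar x_{k+1}=\bar a\bar x_k+\sum_i\bar b_i\bar u_{ik},\qquad x_{k+1}-\bar x_{k+1}=A_{k+1}y+B_{k+1}\omega.$$
The stage game therefore splits into two games.

In the first, agent $i$ minimizes the convex function $\bar r_i\bar u_{ik}^{2p}+\bar\alpha_{i,k+1}\bar x_{k+1}^{2p}$. The first-order conditions are $\bar u_{ik}=-\bar s_{ik}\bar x_{k+1}$. Their unique solution has $\bar x_{k+1}=\bar\lambda_k\bar x_k$.

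In the second, agent $i$ minimizes
$$\int\big(|v_i|^{m_i}+\alpha_i(n)\Phi_i(y,\omega)\big)\,d\mu,\qquad\Phi_i(y,\omega)=\mathbb E|Ay+B\omega|^{m_i}.$$
The derivative of the integrand with respect to the agent's own action is
$$G_i(y,v_i,\omega)=m_i\operatorname{sgn}(v_i)|v_i|^{m_i-1}+\alpha_i(n)\,\partial_\omega\Phi_i(y,\omega).$$
It is strictly increasing in its second argument and nondecreasing in its third. Since $\Phi_i(y,gy)=|y|^{m_i}\phi_i(g)$, equation (3) shows that $v_i^*=\kappa_i(n)y$ and $\omega^*=g_ny$ satisfy $G_i=0$ for every $y$. By convexity, $v_i^*$ is a pointwise best response. It has mean zero, so $v^*$ is an equilibrium.

For uniqueness we must account for the mean-zero constraints. Let $v$ be any equilibrium. The function $G_i(y,v_i,\omega)$ is integrable, and first-order optimality makes it orthogonal to every bounded function of mean zero. It therefore equals a constant $\ell_i$ almost everywhere.

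We now use a comparison familiar from demand systems with gross substitutes [11]. Suppose $P=\{i:\ell_i>0\}$ is nonempty. At almost every point, one of the following holds.

- If $\omega\le\omega^*$, then $v_i>v_i^*$ for every $i\in P$.
- If $\omega>\omega^*$, then $v_j\le v_j^*$ for every $j\notin P$, so $\sum_{i\in P}(v_i-v_i^*)\ge\omega-\omega^*>0$.

Thus $\sum_{i\in P}(v_i-v_i^*)>0$ almost everywhere, although this function has mean zero. So $P$ is empty, and by symmetry no $\ell_i$ is negative.

With all $\ell_i=0$, the inequality $\omega>\omega^*$ would give $v_i\le v_i^*$ for all $i$, a contradiction. The inequality $\omega<\omega^*$ is excluded in the same way. Hence $\omega=\omega^*$, and then $v=v^*$ almost everywhere. Substitution gives (4) and the recursion for $\bar\alpha_{ik}$, which completes the induction. ∎

The remaining proofs use three facts about one step of the recursion.

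**Lemma 2.**

(a) $g_n\in J$. In particular, $|g_n|\le R$ and $|g_n-c_i|\le R$.

(b) For every $i$,
$$Q_i+|\kappa_i(n)|^{m_i}+\rho_i\alpha_i(n)\le\alpha_i(n+1)\le Q_i+\big(|\kappa_i(n)|+R\big)^{m_i}+\rho_i\alpha_i(n).$$
In particular, $s_i(n+1)\ge|\kappa_i(n)|^{\theta_i}$.

(c) If $|\kappa_i(n)|>2R$, there is an agent $j$ such that $|\kappa_j(n)|\ge|\kappa_i(n)|/(2I)$ and $g_n$ lies strictly between $c_i$ and $c_j$. We call $j$ an *opponent* of $i$ at step $n$. □

**Proof of Lemma 2.** To the right of $J$, the left side of the first equation in (3) is positive and the right side is negative. The signs are reversed to the left of $J$. This proves (a).

The lower bound in (b) follows from $\phi_i\ge\rho_i$. For the upper bound, $\kappa_i(n)$ minimizes
$$\kappa\mapsto|\kappa|^{m_i}+\alpha_i(n)\,\phi_i\big(\kappa+g_n-\kappa_i(n)\big).$$
Compare it with $\kappa=\kappa_i(n)+c_i-g_n$ and use (a).

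For (c), suppose $\kappa_i(n)>2R$, the negative case being symmetric. The other gains sum to $g_n-\kappa_i(n)\le-\kappa_i(n)/2$. So some $j$ has $\kappa_j(n)\le-\kappa_i(n)/(2I)$. The signs of the two gains give $c_j<g_n<c_i$. ∎

**Proof of Proposition 2.** Part (i) follows by iterating Lemma 2(b).

For (ii), assume $(K_n)$ is unbounded. By Lemma 2(c), the preferred gains are not all equal. Below, $C$ and $D$ denote sufficiently large constants independent of $n$.

*Step 1: the maximal gain tends to infinity.* By compactness,
$$\eta=\min_{i,j:\,c_i\ne c_j}\ \min_{g\in J}\ \max\big(|h_i(g)|,|h_j(g)|\big)>0.$$
Consequently, for every $n$,
$$K_n\ge\eta\min\big(s_i(n),s_j(n)\big)\quad\text{whenever }c_i\ne c_j.\tag{5}$$
Suppose $K_n>\max(2R,2I)$. Let $i$ attain $K_n$, and let $j$ be an opponent of $i$. Lemma 2(b) and (5) give
$$K_{n+1}\ge\eta\,\big(K_n/(2I)\big)^{\min(\theta_i,\theta_j)}.\tag{6}$$
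Every $\theta_i$ is at least $\theta_I>1$. Hence there is $K_*>0$, independent of the weights, such that
$$K_n\ge K_*\quad\Longrightarrow\quad K_{n+1}\ge2K_n.\tag{7}$$
It follows that $K_n\to\infty$.

*Step 2: the growth rate.* We use normalized logarithms, a standard device for doubly exponential recurrences [12]. Call an agent *essential* if $\limsup_n s_i(n)/K_n>0$. We have $|\kappa_i(n)|\le Cs_i(n)$. Hence, for any fixed $c>0$ and all large $n$, every agent with $|\kappa_i(n)|\ge cK_n$ is essential.

Let $d$ be an essential agent of highest order, and put $\tau=\theta_d$. For large $n$ both agents in (6) are essential, so $\log K_{n+1}\ge\tau\log K_n-C$. Therefore $\tau^{-n}(\log K_n-D)$ is eventually positive and nondecreasing. Denote its limit by $\Lambda\in(0,\infty]$.

Next, $\alpha_i(n)\ge\min(Q_i,F_i)$ and $\phi_i$ is bounded on $J$. So (4) gives
$$s_i(n+1)\le C\max\big(s_i(n),|\kappa_i(n)|^{\theta_i}\big)\le C's_i(n)^{\theta_i}.\tag{8}$$
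Thus $\theta_i^{-n}(\log s_i(n)+D)$ is nonnegative and nonincreasing. Its limit $\Lambda_i$ is finite, and
$$\log s_i(n)\ge\Lambda_i\theta_i^n-D.\tag{9}$$

Since $d$ is essential, $0<\Lambda\le\Lambda_d<\infty$. Hence $\log s_d(n)\sim\Lambda_d\tau^n$, and $s_d(n+1)/s_d(n)\to\infty$. The first inequality in (8) then forces $s_d(n+1)\le C|\kappa_d(n)|^\tau$ for large $n$. Together with (9), this gives
$$\Lambda_d\tau^n-C\le\log|\kappa_d(n)|\le\log K_n\le\Lambda\tau^n+D.$$
So $\Lambda_d=\Lambda$, and
$$|\kappa_d(n)|\asymp K_n\asymp\exp(\Lambda\tau^n).\tag{10}$$

*Step 3: the total gain converges.* For large $n$, choose an opponent $j_n$ of $d$ at step $n$. By (10), $|\kappa_{j_n}(n)|\asymp K_n$, so $j_n$ is essential. Its preferred gain differs from $c_d$, so its order differs from $m_d$. By the choice of $d$, we have $\theta_{j_n}>\tau$. Lemma 2(b) and (10) now give
$$|h_{j_n}(g_{n+1})|\le\frac{K_{n+1}}{s_{j_n}(n+1)}\le CK_n^{\tau-\theta_{j_n}}\to0.$$
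There are finitely many agents, so $g_{n+1}-c_{j_n}\to0$.

Let $\delta_0$ be the smallest positive distance between two preferred gains. Take $n$ so large that $|g_{n+1}-c_{j_n}|<\delta_0$ from then on. Suppose $c_{j_n}>c_d$, the other case being symmetric. Then $g_{n+1}>c_d$. Since $g_{n+1}$ lies strictly between $c_d$ and $c_{j_{n+1}}$,
$$c_{j_{n+1}}>g_{n+1}>c_{j_n}-\delta_0.$$
This implies $c_{j_{n+1}}\ge c_{j_n}$. By induction, $(c_{j_n})$ is eventually monotone. It takes finitely many values, so it is eventually a constant $c^*\ne c_d$. Therefore $g_n\to c^*$ and $\max_{i:\,c_i=c^*}|\kappa_i(n)|\asymp K_n$.

*Step 4: identification of $c^*$ and $\tau$.* Let $i\in U$ with $c_i\ne c^*$. Then $|h_i(g_n)|$ has a positive limit, so $|\kappa_i(n)|\asymp s_i(n)$. By Lemma 2(b), $\log s_i(n+1)\ge\theta_i\log s_i(n)-C$ for large $n$.

Since $s_i$ is unbounded, $\theta_i^{-n}(\log s_i(n)-D)$ is eventually positive and nondecreasing. Its limit is $\Lambda_i$, so $\Lambda_i>0$. With (9), we obtain $s_i(n)\asymp\exp(\Lambda_i\theta_i^n)$. The bound $|\kappa_i(n)|\le K_n$ and (10) force $\theta_i\le\tau$, that is, $m_i\ge m_d$.

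Some agent equals $j_n$ infinitely often. It belongs to $U$ and has order less than $m_d$. Hence $m_w<m_d$, and the preceding argument shows that $c_w=c^*$. Finally, $d\in U'$, and every member of $U'$ has order at least $m_d$. So $m_*=m_d$. ∎

**Proof of Proposition 3.** If $\mathcal D$ is empty, no agent can have an opponent. Lemma 2(c) then gives $K_n\le2R$, which proves (i).

If $\mathcal D$ is nonempty, (5) and (7) hold for all weights. Put $Q_*=\max(1,K_*/\eta)^{M-1}$. Suppose $c_i\ne c_j$ and $Q_i,Q_j\ge Q_*$. Since $\alpha_l(1)\ge Q_l$ for every $l$, (5) gives $K_1\ge K_*$. The game escalates by (7).

For (ii), suppose the game is calm. Lyapunov's inequality gives
$$\rho_I=\phi_I(c_I)\ge\phi_j(c_I)^{M/m_j}\ge1,$$
so $\alpha_I(n)\ge nQ_I$. As $\kappa_I(n)$ is bounded, $h_I(g_n)\to0$ and $g_n\to c_I$. Then $|h_j(g_n)|$ has a positive limit. As $\kappa_j(n)$ is bounded, so is $\alpha_j(n)$. But for large $n$, (4) now gives
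$$\alpha_j(n+1)-\alpha_j(n)\ge Q_j+\big(\phi_j(g_n)-1\big)\alpha_j(n)\ge Q_j/2,$$
which is a contradiction.

For (iii), it remains to construct calm games. Choose $\varepsilon>0$ and $\rho<1$ such that $\phi_j\le\rho$ on $[c_I-\varepsilon,c_I+\varepsilon]$ for all $j\in\mathcal D$. Let $C$ bound the functions $|h_j|$ on this interval. Choose $\beta\in(0,1]$ such that $C^{m_j}\beta^{\theta_j}\le(1-\rho)\beta/2$ for all $j\in\mathcal D$.

For $j\in\mathcal D$, take $Q_j\le(1-\rho)\beta/2$ and $F_j\le\beta$. Take $Q_I$ and $F_I$ so large that
$$\min(Q_I,F_I)^{1/(M-1)}\,|h_I(c_I\pm\varepsilon)|>IC+|c_I|+\varepsilon.$$
The other weights are arbitrary.

Suppose $\alpha_j(n)\le\beta$ for all $j\in\mathcal D$. For agents outside $\mathcal D$, the function $h_i$ has the same sign as $h_I$. Hence $g-\sum_is_i(n)h_i(g)$ is negative at $c_I-\varepsilon$ and positive at $c_I+\varepsilon$. So $|g_n-c_I|<\varepsilon$, and
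$$\alpha_j(n+1)\le Q_j+C^{m_j}\beta^{\theta_j}+\rho\beta\le\beta\qquad(j\in\mathcal D).$$
By induction, the gains of the agents in $\mathcal D$ are bounded. The remaining gains have a common sign and a bounded sum, so they are bounded too. ∎

**Proof of Corollary 1.** We have $c_1=-\bar a$ and $\phi_i'(-\bar a)=m_i\mathbb E\epsilon^{m_i-1}$. So $\mathcal D$ is empty exactly when all these moments vanish. If $\mathbb E\epsilon^2\ge1$, then $\phi_j\ge\phi_1^{m_j/2}\ge1$ everywhere. Both claims follow from Proposition 3. ∎

**Proof of Corollary 2.** Suppose such an equilibrium exists. By Lemma 1, $\mathbb E|x_k-\bar x_k|^{m_l}>0$ for all $k$ and $l$. The risk cost of agent $l$ from time $k$ onward equals
$$r_l|b_l|^{-m_l}\alpha_{lk}\,\mathbb E|x_k-\bar x_k|^{m_l},$$
where $Q_l\le\alpha_{lk}<\infty$ and $\alpha_{lk}$ depends only on the gains from time $k$ onward.

Changing one gain $\kappa_{lk}$ does not affect the means. Optimality against this change shows that $(\kappa_{lk})_l$ and $(\alpha_{lk})_l$ are obtained from $(\alpha_{l,k+1})_l$ by (3)–(4). By (5), $\max_l|\kappa_{lk}|\ge K_*$ for every $k$. By (7), $\max_l|\kappa_{l0}|\ge2^kK_*$ for every $k$, which is impossible. ∎

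**Proof of Proposition 4.** Minkowski's inequality in $\mathbb R^2$ gives, for $y,z\ge0$,
$$Q_i+(z+y)^{m_i}\le(1+y/t)^M\,(Q_i+z^{m_i}).\tag{11}$$
We also use two consequences of (3) and Lemma 2(a):
$$|\kappa_i(n)|^{m_i-1}=\alpha_i(n)\frac{|\phi_i'(g_n)|}{m_i},\qquad|\kappa_1(n)+\kappa_2(n)|\le R.\tag{12}$$

For (i), let $z$ attain the maximum in $\Delta(\overline H)$, and put
$$\hat\alpha_i=\frac{Q_i+(z+2R)^{m_i}}{1-\rho_i}.$$
The hypotheses and (11) give $\alpha_i(0)\le\hat\alpha_i$ and
$$\delta\le\sum_i\frac{z^{m_i-1}}{\overline H_i\hat\alpha_i}.\tag{13}$$

Suppose $\alpha_i(n)\le\hat\alpha_i$ for both agents. If $K_n>z+R$, then by (12) the two gains have opposite signs and both exceed $z$ in absolute value. So $g_n$ lies between $c_1$ and $c_2$, and
$$z^{m_i-1}<\hat\alpha_i\overline H_i\,|g_n-c_i|\qquad(i=1,2).$$
The two distances sum to $\delta$, which contradicts (13). Hence $K_n\le z+R$, and Lemma 2(b) gives $\alpha_i(n+1)\le\hat\alpha_i$. By induction, the game is calm.

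For (ii), suppose the game is calm, and let $z=\liminf_n\min_i|\kappa_i(n)|$. Lemma 2(b) gives
$$\liminf_n\alpha_i(n)\ge\frac{Q_i+z^{m_i}}{1-\rho_i}.$$
Let $\tilde g_n$ be the projection of $g_n$ onto the segment joining $c_1$ and $c_2$. For each $i$ it lies between $c_i$ and $g_n$, so
$$\underline H_i|\tilde g_n-c_i|\le\frac{|\phi_i'(\tilde g_n)|}{m_i}\le\frac{|\phi_i'(g_n)|}{m_i}\le\frac{K_n^{m_i-1}}{\alpha_i(n)}.$$
By (12), $K_n\le\min_i|\kappa_i(n)|+R$. Divide by $\underline H_i$, sum over $i$, and pass to a subsequence along which this minimum tends to $z$. Using (11), we get
$$\delta\le\sum_i\frac{1-\rho_i}{\underline H_i}\,\frac{(z+R)^{m_i-1}}{Q_i+z^{m_i}}\le(1+R/t)^M\Delta(\underline H).$$
This contradicts the hypothesis. ∎

**Proof of Corollary 3.** With $\lambda=\bar a+g$, we have $\phi_1=\lambda^2+\sigma^2$ and $\phi_2=\lambda^4+6\sigma^2\lambda^2+4\nu_3\lambda+\nu_4$. Hence $\delta\sim|\nu_3|/(3\sigma^2)$, $\rho_1=\sigma^2<1$ and $\rho_2\to\nu_4$. Both curvature bounds equal $1$ for the first agent and tend to $3\sigma^2$ for the second. Also $R/t\to0$.

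Replacing $z$ by $tz$ in the definition of $\Delta$ shows that both thresholds of Proposition 4, multiplied by $t$, tend to $\Gamma/(3\sigma^2)$. Since $t\delta\to\gamma/(3\sigma^2)$, the result follows. ∎

**Proof of Proposition 5.** Put $\theta=\theta_I=\min_i\theta_i$. The hypotheses give $H\ge1$ and
$$H^{-1}\alpha_i(n)|g_n-c_i|\le|\kappa_i(n)|^{m_i-1}\le H\alpha_i(n)|g_n-c_i|.\tag{14}$$

For (i), let $c$ be the preferred gain of an agent with the largest $t_i$. Put $e_j=|c_j-c|$, so that $e_j(1+t_j)\le Z$. We show by induction that, for a suitable $\zeta\in(0,1]$,
$$e_j^{m_j}\alpha_j(n)\le\zeta^{m_j}\quad\text{for all }j.\tag{15}$$
This holds at $n=0$ if $Z\le\zeta$. Assume it holds at step $n$. By (14),
$$e_l|\kappa_l(n)|\le2H\zeta^\theta\quad\text{whenever }|g_n-c_l|\le2e_l.\tag{16}$$

Fix $j$ with $e_j>0$. If $|g_n-c|\le e_j$, then (16) applies to $l=j$. Otherwise, by symmetry, assume $g_n>c+e_j$. Then $\kappa_j(n)<0$, and
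$$|\kappa_j(n)|\le R+\sum_{l:\,c_l>g_n}\kappa_l(n).$$
Every $l$ in this sum has $e_l>e_j$ and $|g_n-c_l|\le e_l$, so (16) applies to it. In both cases, $e_j|\kappa_j(n)|\le R_0Z+2IH\zeta^\theta$. Lemma 2(b) now yields
$$e_j^{m_j}\alpha_j(n+1)\le Z^{m_j}+\big(2R_0Z+2IH\zeta^\theta\big)^{m_j}+\rho\zeta^{m_j}.$$
Since $\theta>1$ and $\rho<1$, we can choose first $\zeta$ and then $Z_-\le\zeta$ so that the right side is at most $\zeta^{m_j}$ for every $j$. This proves (15). The agents with $e_j>0$ thus have bounded gains. The remaining gains have a common sign and a bounded sum, so the game is calm.

For (ii), define
$$Z_n=\max_{i,j}\ |c_i-c_j|\min\big(\alpha_i(n)^{1/m_i},\alpha_j(n)^{1/m_j}\big).$$
Then $Z_1\ge Z-R_0$. Suppose $Z_n\ge1$ is attained by a pair $i,j$, and put $e=|c_i-c_j|$. Label the pair so that $|g_n-c_i|\ge e/2$. By (14), $(e|\kappa_i(n)|)^{m_i-1}\ge Z_n^{m_i}/(2H)$, and hence
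$$e|\kappa_i(n)|\ge Z_n^\theta/(2H).\tag{17}$$
Since $e\le R_0$, a sufficiently large $Z_n$ forces $|\kappa_i(n)|>2R_0$. Agent $i$ then has an opponent $l$, and $|c_i-c_l|\ge|c_i-g_n|\ge e/2$. By Lemma 2(b),
$$Z_{n+1}\ge\frac e2\cdot\frac{|\kappa_i(n)|}{2I}\ge\frac{Z_n^\theta}{8IH}.$$
If $Z_+$ is large enough, this gives $Z_{n+1}\ge2Z_n$ for all $n\ge1$. By (17), the game escalates. ∎

## VI. Numerical Examples

Both examples have two agents, of orders $m_1=2$ and $m_2=4$.

### A. Example 1: Escalation in a Stable System

Let $(A,B)=(\epsilon,1)$, where $\epsilon=1/2$ with probability $1/3$ and $\epsilon=-1/4$ with probability $2/3$. Take $q_i=r_i=f_i=1$ and $b_1=b_2=t>0$, so that $Q_i=F_i=t^{m_i}$. If neither agent acts, the deviation shrinks by at least half at every step, and both risk costs are bounded in $N$. Here
$$\phi_1(g)=g^2+\tfrac18,\qquad\phi_2(g)=g^4+\tfrac34g^2+\tfrac18g+\tfrac3{128}.$$
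Thus $c_1=0$ and $c_2\approx-0.08187$. We find $t\Delta(\overline H)\approx1.839$ and $t\Delta(\underline H)\approx1.915$. By Proposition 4, the game is calm for $1\le t\le21$ and escalates for $t\ge24$.

For $t=100$, the recursion gives the following rounded values.

| $n$ | $K_n$ | $g_n$ |
|---|---|---|
| 0 | $1.4\times10^{2}$ | $-1.4\times10^{-2}$ |
| 2 | $4.5\times10^{2}$ | $-6.5\times10^{-3}$ |
| 4 | $3.4\times10^{3}$ | $-2.9\times10^{-3}$ |
| 6 | $1.3\times10^{5}$ | $-4.9\times10^{-4}$ |
| 8 | $8.0\times10^{7}$ | $-2.0\times10^{-5}$ |
| 10 | $7.6\times10^{12}$ | $-6.4\times10^{-8}$ |

As Proposition 2 predicts, the individual gains grow like $\exp(\Lambda(4/3)^n)$ while their sum tends to zero. The two agents spend doubly exponential amounts to reproduce, in the limit, the uncontrolled deviation dynamics.

### B. Example 2: Gaussian Actuator Noise

When the noise multiplies the input, symmetry does not prevent escalation. Let $A=a\ne0$ and $B=1+\sigma\xi$, where $\xi$ is standard normal and $\sigma>0$. Then $c_1=-a/(1+\sigma^2)$. The variable $Y=A+Bc_1$ has mean $\nu=a\sigma^2/(1+\sigma^2)$ and satisfies $\mathbb E[BY]=0$. Gaussian integration by parts gives
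$$\phi_2'(c_1)/4=\mathbb E[BY^3]=\mathbb EY^3-3\nu\,\mathbb EY^2=-2\nu^3\ne0.$$
Hence $c_1\ne c_2$. By Proposition 3, the game escalates when control is cheap enough for both agents.

## VII. Concluding Remarks

In the scalar game with a shared input channel, unequal moment orders preserve the semi-explicit linear equilibrium but can change its growth completely. If the orders lead to the same preferred gain, each risk cost has its single-controller order. If they do not, sufficiently cheap control produces doubly exponential costs, even when the state is stable.

Several questions remain open. We have not determined whether the gains always converge in a calm game, or found the sharp threshold constant for three or more agents. Corollary 2 does not exclude nonlinear or history-dependent equilibria. Finally, the proofs use the shared input channel, so agents with separate actuator noises require a different argument.
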